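# The Galois group of loopy belief propagation and the loop series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop series writes the partition function of a Markov random field, which is a polynomial in the compatibility functions, as a finite sum of algebraic functions. Its terms are evaluated at a fixed point of loopy belief propagation. We ask whether a term or a partial sum can be obtained by solving something simpler than the whole fixed point equation. For every connected graph, with any number $q_i\ge2$ of states at each node and generic compatibility functions, we prove that the Galois group of the $N$ complex fixed points is the full symmetric group $S_N$. If the graph has at least two independent cycles, we deduce that the Bethe approximation, every node belief and every nonempty proper partial sum of the loop series have degree exactly $N$ and cannot be expressed by radicals.

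## 1. Introduction

A Markov random field (MRF) assigns to each configuration on a graph a product of local weights, called compatibility functions. The sum of these products is the partition function $Z$. Since $Z$ is hard to compute, it is often replaced by the Bethe approximation $Z_B$ [1], which is evaluated at a fixed point of loopy belief propagation (LBP) [2].

The loop series of Chertkov and Chernyak [3] restores $Z$ by adding to $Z_B$ one term for each generalized loop. In practice the series is truncated [4]. For binary pairwise models, Watanabe and Fukumizu [5] derived it from rules for first and secondary messages, and wrote the fixed point equation as an eigenvalue problem for a transfer tensor. On a single cycle this is an ordinary eigenvalue problem [6], and the two terms of the binary series are the roots of a quadratic equation. Each term has a closed form, and the square root cancels in their sum.

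It is natural to ask how much of this survives when there are more cycles. The terms might be obtainable from a sequence of equations of small degree, or their irrational parts might cancel within small groups of loops. Both possibilities are governed by the Galois group of the fixed point equation.

Knoll, Mehta, Chen and Pernkopf [7] studied the complex fixed points numerically. The closest work is that of Watanabe. In [8] he proved that the generic number of fixed points of a binary model is

$$N=\sum_C\prod_{i\in V_C}(d_i(C)-1).$$

Here $C$ runs over the generalized loops, including the empty one, $V_C$ is the node set of $C$, and $d_i(C)$ is the degree in $C$. In [9] he counted the fixed points for $q$ states and studied the recovery of $Z$ from the list of all values of $Z_B$. To our knowledge, the Galois group has not been determined for discrete models with more than one cycle.

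Our main result, theorem 1, states that this group is $S_N$ for every connected graph and all numbers of states $q_i\ge2$, when the compatibility functions are independent variables. Theorem 2 applies it to graphs with at least two independent cycles. There, in whatever order the terms of the loop series are added, the partial sums have degree $N$ until the last term is included.

We follow the general strategy of Harris [10], which is to prove double transitivity and find a transposition. The labelling of fixed points in a limit of the couplings goes back to [8, 9]; we prove the version that we need. The new steps are a set of moves that change the label of one fixed point while returning another to itself, and a proof that along a suitable hypersurface only two fixed points are exchanged.

Section 2 contains the definitions, and section 3 reduces the graph and rewrites the equations. Double transitivity is proved in section 4, and a transposition is constructed in section 5. Section 6 gives the main theorems and an example.

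## 2. Loopy belief propagation and the loop series

### 2.1. Complex fixed points

Let $G=(V,E)$ be a finite connected graph with $L=|E|-|V|+1$ independent cycles. Node $i$ has $q_i\ge2$ states and neighbour set $\partial i$. Each edge carries a complex $q_i\times q_j$ matrix $\psi_{ij}=\psi_{ji}^T$, and

$$Z=\sum_x\prod_{ij\in E}\psi_{ij}(x_i,x_j).$$

Univariate functions are absorbed into these matrices. Products of vectors are entrywise, and $a\cdot b=\sum_xa(x)b(x)$. We write $a\propto b$ for equality up to a nonzero scalar, and $a\parallel b$ for linear dependence.

A *fixed point* of LBP is a family of nonzero messages $m_{(i,j)}\in\mathbb C^{q_i}$, each taken up to scale, such that

$$m_{(j,i)}\propto\psi_{ji}n_{(i,j)},\qquad T_i:=\sum_x\prod_{j\in\partial i}m_{(i,j)}(x)\ne0,\tag{1}$$

where $n_{(i,j)}=\prod_{k\in\partial i\setminus j}m_{(i,k)}$. The belief at $i$ is $b_i=T_i^{-1}\prod_{j\in\partial i}m_{(i,j)}$.

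### 2.2. Terms of the loop series

At a fixed point, split each matrix as $\psi_{ij}=\psi^0_{ij}+\psi^1_{ij}$, where

$$\psi^0_{ij}=\frac{(\psi_{ij}n_{(j,i)})(\psi_{ji}n_{(i,j)})^T}{n_{(i,j)}^T\psi_{ij}n_{(j,i)}}.$$

Expanding the product gives

$$Z=\sum_{C\subset E}Z_C,\qquad Z_C=\sum_x\prod_{ij\in C}\psi^1_{ij}(x_i,x_j)\prod_{ij\notin C}\psi^0_{ij}(x_i,x_j).\tag{2}$$

Since $n_{(i,j)}^T\psi^1_{ij}=0$, the term $Z_C$ vanishes if $C$ has a node of degree one. The remaining sets $C$, including the empty set, are the *generalized loops*. The first term is $Z_\emptyset=Z_B$. For binary models, $Z_C$ is the term $Z_Br(C)$ of [5]. For general alphabets see also [11].

### 2.3. The Galois group

We use the word *generic* to mean outside a proper algebraic subset. Section 3 shows that generic $\psi$ have a constant finite number $N$ of fixed points. Analytic continuation along closed paths of generic parameters permutes them, and we denote the resulting group by $\Gamma\subset S_N$. It equals the Galois group of the fixed points over the field $\mathbb K$ of rational functions in the entries of $\psi$ [10].

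Two standard facts will be used. A dominant substitution of parameters replaces $\Gamma$ by a subgroup. Adjoining independent variables that do not occur in the equations leaves $\Gamma$ unchanged.

## 3. Fixed point equation on the reduced graph

### 3.1. Reduction of the graph

We use two operations, and allow them to create multiple edges and self-loops. Each end of a self-loop carries its own message.

First, a leaf $i$ sends the constant message $\phi=\psi_{ji}\mathbf 1$ to its neighbour $j$. We can delete $i$ and replace another matrix $\psi_{jk}$ by $\operatorname{diag}(\phi)\psi_{jk}$. This is a birational change of variables, after which $\psi_{ij}$ no longer occurs.

Secondly, as in [5], we can insert or remove a node $k$ of degree two by means of $\psi_{ij}=\psi_{ik}\psi_{kj}$.

For generic parameters, both operations give bijections of fixed points, because the omitted messages are recovered from (1). They also preserve the terms $Z_C$. For a leaf this follows from $\psi^0_{ji}\mathbf 1=\phi$. For a node of degree two, put $P=m_{(k,j)}m_{(k,i)}^T/T_k$. The claim then follows from

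$$P^2=P,\qquad\psi^0_{ik}=\psi_{ik}P,\qquad\psi^0_{kj}=P\psi_{kj},\qquad\psi^0_{ij}=\psi_{ik}P\psi_{kj}.$$

If $L=0$, the messages are determined from the leaves, so $N=1$.

If $L=1$, delete leaves until a cycle remains, and cut it at a node with the least number $r$ of states. The fixed points correspond to the eigenvalues of the $r\times r$ transfer matrix. This matrix has the form $\psi R$, where $\psi$ is its first factor and $R$ has full column rank. Its entries are independent linear forms in $\psi$, so they can be included in a system of independent generators of $\mathbb K$. Hence $N=r$ and $\Gamma=S_r$.

Now let $L\ge2$. Delete leaves repeatedly, and then insert on each edge $ij$ a node with $\min(q_i,q_j)$ states. The insertion is a dominant substitution, so it suffices to prove $\Gamma=S_N$ afterwards. The graph now consists of nodes of degree at least three, joined by chains of nodes of degree two. In each chain $e$, choose an inner node with the least number $r_e$ of states, and multiply out the matrices on each side of it.

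We obtain a connected multigraph $H$ with all degrees $d_v\ge3$. An edge $e$ consists of two half-edges $h,\bar h$, and $\partial v$ now denotes the set of half-edges at $v$. A half-edge $h\in\partial v$ of $e$ carries a $q_v\times r_e$ matrix $A_h$, where $2\le r_e\le q_v$. For the same reason as in the case $L=1$, the entries of the $A_h$ can be included in a system of independent generators of the parameter field.

Until section 6 we work on $H$, and $E$ denotes its edge set.

### 3.2. The equations and their weak interaction limit

It is convenient to add a redundant parameter $t_e$ on each edge:

$$\psi_e=A_hD_eA_{\bar h}^T,\qquad D_e=\operatorname{diag}(1,t_e,\dots,t_e^{r_e-1}).$$

Since $D_e$ can be absorbed into $A_h$, this does not change $\Gamma$. The unknowns are $y_h\in\mathbb P^{r_e-1}$. Their coordinates are numbered from $0$, and $\epsilon_0,\epsilon_1,\dots$ are the unit vectors. For $h\in\partial v$ put

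$$m_h=A_hy_h,\qquad n_h=\prod_{h'\in\partial v\setminus h}m_{h'},\qquad T_v=m_h\cdot n_h,\qquad p_h=\frac{A_h^Tn_h}{T_v}.$$

We always require $T_v\ne0$, so that $p_h\cdot y_h=1$. For generic parameters, (1) becomes

$$y_{\bar h}\propto D_ep_h.\tag{3}$$

We use (3) as the definition of a fixed point for all $A$, including matrices of lower rank. It says that

$$Z_B=\frac{\prod_vT_v}{\prod_ey_h^TD_e^{-1}y_{\bar h}}$$

is stationary as a function of $y$. Along a branch of fixed points we therefore have

$$\frac{\partial\log Z_B}{\partial A_h}=\Pi_h:=\frac{n_hy_h^T}{T_v}.\tag{4}$$

The matrix $\Pi_h$ has rank one and determines $y_h$.

Next we extend (3) to $t_e=0$. Suppose that the $k$th coordinates of $y_h,y_{\bar h},p_h,p_{\bar h}$ are nonzero, and normalize $y_{h,k}=y_{\bar h,k}=1$. Then (3) is equivalent to

$$p_{h,k}\,y_{\bar h,j}=t_e^{j-k}p_{h,j}\quad(j>k),\qquad p_{h,j}=t_e^{k-j}p_{h,k}\,y_{\bar h,j}\quad(j<k).\tag{5}$$

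At $t_e=0$, these equations and those with $h,\bar h$ exchanged say that on both halves of $e$

$$y_{h,j}=0\quad(j>k),\qquad p_{h,j}=0\quad(j<k).\tag{6}$$

We then call $k$ the *label* of $e$, and write $k_e=k_h=k_{\bar h}=k$.

A *solution* is a point $(A,t,y)$ that satisfies (3) where $t_e\ne0$, and (6) for some label where $t_e=0$. It is *nondegenerate* if the Jacobian of (5) with respect to $y$ is invertible. The nondegenerate solutions form a manifold that projects locally biholomorphically to the space of $(A,t)$.

For $F\subset E$, let $Y(F,k)$ be the set of solutions with $t_e\ne0$ on $F$, and with $t_e=0$ and label $k_e$ outside $F$.

**Lemma 1.** *The set $Y(F,k)$ is irreducible and is cut out transversally by its equations. Over generic values of $A$ and $(t_e)_{e\in F}$ it has finitely many points, possibly none, and all of them are nondegenerate.*

*Proof.* Every point is obtained in three steps. First choose $t$ and pairs $(y_h,p_h)$ with $p_h\cdot y_h=1$ that satisfy (3) or (6). On an edge of $F$, one pair is free and determines the other up to scale. On any other edge, the normalized pairs form an affine space. Next choose arbitrary vectors $m_h$ with $T_v\ne0$. Finally choose

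$$A_h=m_hp_h^T+B_h,\qquad B_hy_h=0,\quad B_h^Tn_h=0.\tag{7}$$

The first two choices range over irreducible sets, and $B_h$ ranges over a vector space of constant dimension $(q_v-1)(r_e-1)$. This proves irreducibility.

Replacing $(A_h,y_h)$ by $(A_hg^{-1},gy_h)$ changes the pair $(y_h,p_h)$ to $(gy_h,g^{-T}p_h)$ and leaves all other pairs unchanged. This action is transitive on pairs, so the map from $(A,y)$ to the collection of pairs is a submersion. Equations (3) and (6) are independent conditions on the pairs, which gives transversality. There are as many equations as unknowns, and Sard's theorem gives the last assertion. ∎

At $t=0$ and generic $A$, the point $y_h=\epsilon_0$ is a nondegenerate solution. We call it the *principal solution* and denote it by $o$. Thus $N\ge1$, and lemma 1 with $F=E$ shows that $\Gamma$ is transitive.

The next lemma prevents fixed points from being lost in a limit.

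**Lemma 2.** *Consider a sequence of fixed points along which $A$ and $y$ converge and all $\Pi_h$ stay bounded. Then every $T_v$ is nonzero in the limit.*

*Proof.* Normalize $\|y_h\|=1$, so that $n_h/T_v$ is bounded. Since $\sum_xb_v(x)=1$, some state $x$ satisfies $|b_v(x)|\ge1/q_v$ along a subsequence. From $b_v(x)=m_h(x)n_h(x)/T_v$ we see that $m_h(x)$ stays away from zero for every $h\in\partial v$. Then $n_h(x)$ stays away from zero, and hence so does $T_v$. ∎

## 4. Labels and double transitivity

### 4.1. Solutions at zero interaction

Call a labelling $k$ of all the edges *admissible* if

$$k_h\le\sum_{h'\in\partial v\setminus h}k_{h'}\qquad\text{for all }v\text{ and }h\in\partial v.\tag{8}$$

The admissible labellings with values in $\{0,1\}$ are exactly the indicator functions of the generalized loops.

We record one consequence of (7). Suppose that $m_h$ has no zero entry and that $h$ has label $k_h$. Put

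$$u_{h,j}=(A_h\epsilon_j)/m_h\qquad(j<k_h).\tag{9}$$

The vectors $\epsilon_0,\dots,\epsilon_{k_h-1},y_h$ are independent, and $p_{h,j}=0$ for $j<k_h$. By choosing $B_h$ we can therefore make the $u_{h,j}$ arbitrary functions with $b_v\cdot u_{h,j}=0$.

**Lemma 3.** *For generic $A$ and $t=0$, a solution with labelling $k$ exists if and only if $k$ is admissible. There are $N$ solutions in total, and their continuations to small generic $t$ are all the fixed points.*

*Proof.* By lemma 1, a labelling occurs for generic $A$ exactly when it has a nondegenerate solution for some $A$. At $t=0$, nondegeneracy means that for every $v$ the Hessian of $T_v$ in the variables $y_{h,j}$, $j<k_h$, is invertible. Its diagonal blocks vanish, since $T_v$ is multilinear. Hence (8) is necessary.

After division by $T_v$, the other entries of the Hessian are $b_v\cdot(u_{h,j}u_{h',j'})$. Assume (8), and take all $m_h$ positive. Let $l=\max_{h\in\partial v}k_h\le q_v-1$, and choose $l$ orthonormal functions of mean zero under $b_v$. List the variables half-edge by half-edge, and assign these functions to the $u_{h,j}$ cyclically. No half-edge receives the same function twice, and by (8) every function is used at least twice.

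The Hessian is then a direct sum of matrices of size at least two, with $0$ on the diagonal and $1$ elsewhere. These are invertible, so (8) is sufficient.

Distinct nondegenerate solutions continue to distinct fixed points. It remains to show that every fixed point arises in this way. Set all $t_e$ equal to one variable $t$. Near a generic $A$, each of the $N$ fixed points is a convergent Puiseux series in $t$, with coefficients holomorphic in $A$. We may assume that the leading coefficient of $Z_B$ does not vanish at $A$. Then (4) shows that every $\Pi_h$ is bounded as $t\to0$. By lemma 2, the limit of $y$ has $T_v\ne0$, and the $p_h$ also converge.

Equation (3) gives $p_{h,j}y_{h,j}=p_{\bar h,j}y_{\bar h,j}$, and these numbers sum to one over $j$. For some $j=k$ their limit is therefore nonzero. Equation (5) applies with this $k$, so the limit is a solution at $t=0$. ∎

### 4.2. Moves between labellings

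Fix a generic $A$. Consider the manifold of pairs of nondegenerate solutions over a common parameter. Call two solutions $y,y'$ over $(A,0)$ *equivalent* if $(o,y)$ and $(o,y')$ lie in the same connected component of this manifold.

Removing the points over nongeneric parameters does not disconnect a component. Hence equivalent solutions give fixed points in the same orbit of the stabilizer of $o$ in $\Gamma$.

**Lemma 4.** *Suppose that the labellings of $y$ and $y'$ agree outside $F$. Then $y$ and $y'$ are equivalent in each of the following cases.*

*(a) $F$ contains no cycle.*

*(b) $F$ is a cycle through a node $v$, or a path from $v$ with a cycle attached at its other end. Moreover, among the nodes of $F$, a nonzero label outside $F$ occurs at $v$ and only at $v$.*

*Proof.* Let $k$ be the common labelling outside $F$. Give small nonzero values to $t_e$ for $e\in F$. Both pairs then move into the set $W$ of pairs of nondegenerate points of $Y(F,0)$ and $Y(F,k)$ over a common parameter. We show that $W$ is connected.

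In case (a), $Y(F,0)$ describes LBP on a forest, so it has at most one point over each parameter. Thus $W$ is isomorphic to a Zariski open subset of $Y(F,k)$, which is irreducible.

In case (b), choose an edge $\{h,\bar h\}$ of the cycle for which $r=r_e$ is least. Put the vector $\epsilon_0$ on every half-edge outside $F$. With these inputs, passing an unnormalized message once around the cycle from $h$ defines an $r\times r$ matrix $M$, whose entries are polynomials in the parameters. Generically $M$ is invertible and has distinct eigenvalues.

At a point of $Y(F,0)$, the vectors $y_h$ and $p_h$ are right and left eigenvectors of $M$ for one eigenvalue, and generically this eigenvalue determines the point. Every component of $W$ dominates $Y(F,k)$, and $Y(F,k)$ dominates its parameter space. It therefore suffices to prove that $\det(\lambda I-M)$ is irreducible over the function field of $Y(F,k)$.

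We first show that, at a generic point of $Y(F,k)$, the vector $y_h$ of that point is not an eigenvector of $M$. By irreducibility, one example suffices. Use (7) with all messages $m_{h'}$ positive and with $b_v(1)\ne b_v(2)$. For each $h'\in\partial v$ outside $F$ with $k_{h'}\ge1$, choose in (9)

$$u_{h',0}=u:=\bigl(1/b_v(1),\,-1/b_v(2),\,0,\dots,0\bigr).$$

The input at $v$ used in $M$ differs from the actual input by a positive integer power of $u$, which is not a constant vector. At the other nodes of $F$, the inputs from outside $F$ agree.

In the computation of $My_h$, the message leaving $v$ is thus linearly independent of the actual message. It travels along the path, if there is one, and then along the cycle back to $h$. It passes through each matrix $A_{h'}$ or $A_{h'}^T$ at most once. Since all dimensions are at least two, we can choose each $B_{h'}$ in turn so that the independence is preserved. Multiplication by $D_e$ or by a positive vector also preserves it. Hence $My_h$ is independent of $y_h$.

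The same argument in the opposite direction shows that, generically, $p_h$ is not a left eigenvector of $M$.

Fix a point of $Y(F,k)$ with both properties and with $M$ invertible. In a basis consisting of $y_h$ and a basis of $p_h^\perp$, we have

$$M^{-1}=\begin{pmatrix}a&z^T\\ z'&S\end{pmatrix},\qquad z\ne0,\quad z'\ne0.$$

Let $g=\operatorname{diag}(1,X)$ in this basis, where $X$ is an arbitrary square matrix of size $r-1$. Replacing $A_h$ by $A_hg$ keeps the point in $Y(F,k)$ and replaces $M$ by $Mg$. Up to a constant, the characteristic polynomial becomes

$$\det(\lambda M^{-1}-g)=(\lambda a-1)\det\Bigl(\lambda S-\frac{\lambda^2z'z^T}{\lambda a-1}-X\Bigr).\tag{10}$$

The determinant of a matrix of indeterminates is irreducible. So (10) is irreducible as a polynomial in $X$ over $\mathbb C(\lambda)$.

If (10) had a nonconstant factor depending only on $\lambda$, it would vanish for all $X$ at some $\lambda_0$. Its part of highest degree in $X$ would force $\lambda_0a=1$. But then $\lambda_0M^{-1}-g$ has a zero corner, nonzero borders $\lambda_0z^T$ and $\lambda_0z'$, and an arbitrary remaining block. That block can be chosen to make the matrix invertible. Thus (10) is irreducible in $\mathbb C[\lambda,X]$.

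Finally, $Y(F,k)$ is smooth, so monic factors of $\det(\lambda I-M)$ over its function field have regular coefficients. A nontrivial factorization would restrict to one of (10), which is impossible. ∎

**Lemma 5.** *The group $\Gamma$ is doubly transitive.*

*Proof.* Solutions with the same labelling are equivalent, by lemma 4(a) with $F=\emptyset$. We connect every nonzero admissible $k$ to the labelling that equals $1$ on all edges.

Let $S$ be the support of $k$, and suppose that $S\ne E$. Since $H$ is connected, some node $v$ of $S$ has a half-edge with label zero. Walk from $v$ along this half-edge, without backtracking, until the walk first reaches a node of $S$ or a node already visited. Let $F$ be the set of edges traversed. It is either a path or a set as in lemma 4(b).

The labelling $k+1_F$ is admissible. At a new node it has two or three labels equal to one. At a node of $S$ the maximum is unchanged and the sum does not decrease. By lemma 4 we may pass to $k+1_F$. Repeating this step, we reach a labelling with $k_e\ge1$ everywhere.

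If the largest label is $l\ge2$, lower it by one on a single edge $e$. We check (8) at an end of $e$. If some half-edge there still has label $l$, the others sum to at least $(l-1)+1$, because the degree is at least three. Otherwise the maximum has dropped by one and the sum by at most two. In both cases (8) is preserved.

Lemma 4 applies with $F=\{e\}$, using case (b) if $e$ is a self-loop. Repetition leads to the constant labelling $1$. Hence the stabilizer of $o$ is transitive on the other fixed points. ∎

## 5. Construction of a transposition

In this section all $t_e$ equal $1$.

### 5.1. A double fixed point

For each node choose a real number $w_v>1$ and a function $\nu_v$ on its states that takes exactly the two values $w_v$ and $-1/w_v$. Choose a positive probability vector $b_v$ with $b_v\cdot\nu_v=0$. With $\gamma_v=w_v-1/w_v>0$ we have $\nu_v^2=\gamma_v\nu_v+1$, so

$$b_v\cdot\nu_v=0,\qquad b_v\cdot\nu_v^2=1,\qquad b_v\cdot\nu_v^3=\gamma_v.\tag{11}$$

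These are the collision rules for secondary messages in [5].

Put $c_v=\sqrt{d_v-1}>1$. Let $A_h^*$ have first column $b_v^{1/d_v}$, second column $b_v^{1/d_v}\nu_v/c_v$, and all other columns zero. Then $y_h^*=\epsilon_0$ is a fixed point, with $T_v=1$ and $n_h^*=b_v^{(d_v-1)/d_v}$.

**Lemma 6.** *Near $(A^*,y^*)$, the fixed points are parametrized by the solutions of one equation $\sigma^2=\delta(A)$, where $\delta$ is holomorphic and $\delta(A^*)=0$. Put $\xi_h=\partial\delta/\partial A_h$. Up to a common nonzero factor,*

$$\xi_h(A^*)=n_h^*\epsilon_1^T+c_v(n_h^*\nu_v)\epsilon_0^T.\tag{12}$$

*In particular, $\xi_h$ has rank at least two near $A^*$.*

*Proof.* Write $y_h=(1,s_h,\dots)$. At $A^*$, equation (3) sets the later coordinates to zero. By (11), its remaining part is

$$s_{\bar h}=\frac1{d_v-1}\sum_{h'\in\partial v\setminus h}s_{h'}+\frac{\gamma_v}{c_v^3}\sum_{\{h',h''\}\subset\partial v\setminus h}s_{h'}s_{h''}+O(\|s\|^3).\tag{13}$$

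The linear part of the right side is a doubly stochastic matrix. A vector fixed by it gives equality in the convexity inequality for $\sum_h|s_h|^2$. Since $d_v\ge3$, such a vector is constant on each $\partial v$, and hence constant on $H$. So the right and left kernels of the linearized equation are both spanned by $\mathbf 1$.

The sum over $h$ of the quadratic terms of (13) at $s=\mathbf 1$ is positive. Eliminating all but one unknown by the implicit function theorem therefore leaves an equation with a zero of order exactly two. The Weierstrass preparation theorem puts it in the form $\sigma^2=\delta(A)$. The transversality in lemma 1 gives $d\delta\ne0$.

On the manifold of fixed points we have $d\log Z_B=\sum_h\langle\Pi_h,dA_h\rangle$, where the bracket is the entrywise pairing. Hence $\sum_h\langle d\Pi_h\wedge dA_h\rangle=0$. Insert the tangent vector $\dot A=0$, $\dot y_h=\epsilon_1$. It follows that $(\dot\Pi_h)$ annihilates the image of the tangent space in the parameter space, and this image is $\ker d\delta$. Finally, $\dot T_v=0$ and $\dot n_h=c_vn_h^*\nu_v$, so $\dot\Pi_h$ is the right side of (12). ∎

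### 5.2. Exclusion of other collisions

A small circle around $\delta=0$ exchanges the two fixed points of lemma 6. We must show that it moves no other fixed point. This will reduce to the following statement.

**Lemma 7.** *Let $s_h\in\mathbb C\cup\{\infty\}$ satisfy $s_{\bar h}=-s_h$. For $h\in\partial v$ put*

$$f_h=1+s_h\nu_v/c_v,\qquad g_h=1-c_vs_h\nu_v,$$

*where both are read as $\nu_v$ if $s_h=\infty$. Suppose that, for all $v$ and all $h,h'\in\partial v$,*

$$g_h\parallel\prod_{h''\in\partial v\setminus h}f_{h''},\qquad f_hg_h\parallel f_{h'}g_{h'}.\tag{14}$$

*If $(w_v)$ is generic, then all $s_h$ are zero.*

*Proof.* The conditions involve only the values at $\nu_v=w_v$ and $\nu_v=-1/w_v$, so we may let the $w_v$ be complex.

We first show that the conditions at a single node have finitely many solutions. Omit the index $v$. The ratios of the two values of $f$ and of $g$ are

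$$\mu(s)=\frac{1+sw/c}{1-s/(cw)},\qquad\eta(s)=\frac{1-csw}{1+cs/w}.$$

For all but finitely many $w$, their zeros and poles are four distinct points. Then $\rho=\mu\eta$ has degree two. Let $\iota$ be the involution that exchanges the points in each of its fibres.

The second condition in (14) says that all $\rho(s_h)$ have one value $\rho_0$. If $\rho_0\ne0,\infty$, the first condition says that $\prod_h\mu(s_h)=\rho_0$. If there were infinitely many solutions, we would have an identity

$$\mu(s)^l\mu(\iota s)^{d-l}=\rho(s)$$

for some $l$. The orders at the two zeros of $\rho$ would give $l=1$ and $d-l=1$. This contradicts $d\ge3$.

If the lemma were false, there would be a holomorphic family of nonzero solutions $s(w)$ on some open polydisc of vectors $w=(w_v)$. By the finiteness just proved, $s_h$ depends only on $w_v$ when $h\in\partial v$. On an edge with distinct ends, the relation $s_{\bar h}=-s_h$ then makes $s_h$ constant. For a self-loop, use

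$$f_hg_h=1-s_h^2-\bigl((c-c^{-1})s_h+\gamma s_h^2\bigr)\nu.$$

The second condition in (14), applied to $h$ and $\bar h$, gives $s_h\in\{0,1,-1,\infty\}$. So $s_h$ is constant here too.

Now regard $R=g_h^{-1}\prod_{h'\in\partial v\setminus h}f_{h'}$ as a rational function of an indeterminate $\nu$. Its coefficients are constant, and (14) gives $R(w)=R(-1/w)$ identically. Hence $R$ has the same order at $0$ and at $\infty$.

For both $f_h$ and $g_h$, the order at $0$ minus the order at $\infty$ is a number $a_h$. It equals $0$ if $s_h=0$, equals $2$ if $s_h=\infty$, and equals $1$ otherwise. We obtain $\sum_{h'\in\partial v\setminus h}a_{h'}=a_h$. Summing over $h\in\partial v$ gives $(d_v-2)\sum_ha_h=0$. Thus every $s_h$ is zero, a contradiction. ∎

**Lemma 8.** *The group $\Gamma$ contains a transposition.*

*Proof.* Choose real $w_v>1$ for which lemma 7 holds, and let $\Delta=\{\delta=0\}$. Call a fixed point over $A\in\Delta$ *tangent* if, for every $h$, the matrix $\xi_h(A)$ is tangent at $\Pi_h$ to the manifold of rank one matrices. Equivalently,

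$$\xi_h(A)\,y_h^\perp\subset\mathbb C\,n_h.\tag{15}$$

We claim that, for $A\in\Delta$ close to $A^*$, no fixed point other than the double point $\sigma=0$ is tangent.

Suppose otherwise, and take a sequence of counterexamples with $A\to A^*$. Along a subsequence, $y_h$ and $n_h$ converge projectively to some $y_h'$ and $n_h'$. Condition (15) passes to the limit. Since (12) has rank two, the hyperplane $(y_h')^\perp$ contains its kernel. Therefore, for some $s_h\in\mathbb C\cup\{\infty\}$,

$$y_h'\propto\epsilon_0+s_h\epsilon_1,\qquad A_h^*y_h'\propto b_v^{1/d_v}f_h,\qquad n_h'\propto n_h^*g_h.$$

The relations

$$y_{\bar h}\parallel A_h^Tn_h,\qquad n_h\parallel\prod_{h'\in\partial v\setminus h}m_{h'},\qquad m_hn_h\parallel m_{h'}n_{h'}$$

also pass to the limit. By (11), the first gives $s_{\bar h}=-s_h$. The other two give (14). Lemma 7 now shows that $y'=y^*$. But by lemma 6, the double point is the only fixed point near $y^*$ over a point of $\Delta$. This proves the claim.

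Choose a general point of $\Delta$ close to $A^*$, with local coordinates $(z,\delta)$. Near this point the nongeneric parameters are just $\Delta$, and all $N$ branches of fixed points are convergent Puiseux series in $\delta$. On any branch,

$$\log Z_B=a\log\delta+\sum_{\alpha\ge0}a_\alpha(z)\delta^\alpha,\tag{16}$$

where $a$ is constant and the exponents are rational with a common denominator. As the point is general, we may assume that the finitely many leading coefficients used below do not vanish there.

Suppose that $a\ne0$, or that (16) contains an exponent $0<\alpha<1$. By (4), the leading term of $\Pi_h$ is then a nonzero multiple of $\xi_h$. This is impossible, since $\Pi_h$ has rank one and $\xi_h$ has rank at least two. Hence all $\Pi_h$ are bounded. By lemma 2, every branch converges to a fixed point as $\delta\to0$.

Now suppose that a branch is moved by a circuit around $\Delta$. Since the $\Pi_h$ determine the fixed point, (16) contains a nonintegral exponent. Let $\alpha>1$ be the least one, and let $\widetilde\Pi_h$ be the continuation of $\Pi_h$. By (4),

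$$\Pi_h-\widetilde\Pi_h=\alpha a_\alpha(z)(1-e^{2\pi i\alpha})\,\delta^{\alpha-1}\bigl(\xi_h+o(1)\bigr).$$

Both matrices on the left tend to the same matrix of rank one. A limit of secant directions of a manifold is a tangent direction, so the limiting fixed point is tangent. By the claim, it is the double point.

Thus the circuit exchanges the two branches $\sigma=\pm\sqrt\delta$ and fixes all the others. ∎

## 6. The Galois group and the terms of the loop series

### 6.1. Determination of the group

We return to the original graph $G$.

**Theorem 1.** *Let $G$ be a finite connected graph with $q_i\ge2$ states at each node. The Galois group of the $N$ complex fixed points of LBP, over the field $\mathbb K$ of rational functions in the entries of $\psi$, is $S_N$.*

*Proof.* The case $L\le1$ was treated in section 3.1. For $L\ge2$, the group of the reduced model is doubly transitive by lemma 5 and contains a transposition by lemma 8. It therefore contains every transposition. By section 3.1 it is a subgroup of $\Gamma$. ∎

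The same conclusion holds for connected factor graphs with generic factors and at least two states per variable. Indeed, every factor can be written as $\sum_z\prod_i\psi_{ia}(x_i,z)$, where $z$ takes $\prod_iq_i$ values. This dominant substitution turns the LBP equations of the factor graph into those of a pairwise model.

### 6.2. Partial sums and beliefs

**Theorem 2.** *In the setting of theorem 1, assume $L\ge2$. Let $Q$ be one of the following quantities:*

*(a) a combination $\sum_C\kappa_CZ_C$ over all generalized loops, with constant coefficients $\kappa_C$ that are not all equal;*

*(b) a belief $b_i(x)$.*

*Then $Q$ has degree $N$ over $\mathbb K$, and its minimal polynomial has Galois group $S_N$. The whole fixed point is a rational function of $Q$ and $\psi$.*

*Proof.* It suffices to show that $Q$ does not take the same value at all fixed points. By theorem 1 its $N$ values are then distinct, and all the assertions follow.

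(a) Pass to $H$. In the normalization of (5),

$$\psi_e^0=t_e^{k_e}\,p_{h,k_e}\,m_hm_{\bar h}^T.$$

Let $t\to0$ along a branch with labelling $k$. If $k_e\ge1$, then $\psi_e^0\to0$. If $k_e=0$, then $y_h,y_{\bar h}\to\epsilon_0$ and $p_{h,0}\to1$, so $\psi_e^1\to0$. For generic $A$ the limit of $Z$ is nonzero. Hence

$$\frac{Z_C}{Z}\longrightarrow\begin{cases}1&\text{if }C\text{ is the support of }k,\\0&\text{otherwise.}\end{cases}$$

By lemma 3, every generalized loop is the support of the labelling of some branch. The limits of $Q/Z$ therefore include all the numbers $\kappa_C$, which are not all equal.

(b) In the direction that separates the two branches of lemma 6, we have $\dot b_v=d_vb_v\nu_v/c_v$ and $\dot m_h=m_h\nu_v/c_v$. The first formula settles the nodes of $H$. The second shows that the message arriving at the end of a chain depends on the fixed point.

Let $i$ be an inner node of a chain, after the leaves have been deleted. The projector $P$ of section 3.1 at $i$ determines the messages arriving at the ends of the chain, so it depends on the fixed point. Multiply the two matrices adjacent to $i$ by $g$ and $g^{-1}$, leaving their product unchanged. Then $b_i(x)$ becomes $(g^{-1}Pg)_{xx}$. For generic $g$, this entry separates two distinct matrices $P$.

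Finally, let $i$ lie in an attached tree, and let $j$ be its neighbour towards the cycles. The vector $n_{(i,j)}$ does not depend on the fixed point. With $\phi=\psi_{ji}n_{(i,j)}$,

$$b_i(x)=\sum_{x'}\frac{n_{(i,j)}(x)\psi_{ij}(x,x')}{\phi(x')}\,b_j(x').$$

Since $q_i\ge2$, the row $\psi_{ij}(x,\cdot)$ can be varied freely while $\phi$, and hence $b_j$, stays fixed. So $b_i(x)$ depends on the fixed point if $b_j$ does. Induction along the tree completes the proof. ∎

Part (a) covers $Z_B$, each single term and each nonempty proper partial sum of the loop series. The full sum is the polynomial $Z$.

**Corollary 1.** *In the setting of theorem 1, a fixed point can be expressed by radicals over $\mathbb K$ if and only if $L=0$, or $L=1$ and some node on the cycle has at most four states. If $L\ge2$, no quantity in theorem 2 can be obtained from $\mathbb K$ by successively extracting roots and solving equations of degree less than $N$.*

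*Proof.* For $L\le1$, use section 3.1. For $L\ge2$, it suffices to show that $N\ge5$. The alternating group on $N$ letters is then simple and nonabelian, and it is not a subquotient of a cyclic group or of $S_l$ with $l<N$.

By lemma 3, $N$ is at least the number of generalized loops. These include the $2^L$ subgraphs with even degrees, which settles $L\ge3$. For $L=2$ there are five generalized loops, unless $H$ is one node with two self-loops.

In this last case there are four. For the constant labelling $1$, write $y_h=(s_h,1,0,\dots)$, and choose $A$ so that $T_v=\prod_h(s_h+1)+\prod_h(s_h-1)$. Taking all four $s_h$ equal to one of $0,\pm\sqrt{-3}$ gives three nondegenerate solutions. Thus $N\ge6$. ∎

These conclusions also apply to the numbers computed by LBP for actual probability distributions.

**Corollary 2.** *Fix $G$ and $q_i\ge2$, with $L\ge2$. Draw the entries of $\psi$ independently and uniformly from $\{1,\dots,B\}$. With probability $1-O(B^{-1/2}\log B)$, the following holds at every fixed point, including the positive ones: each node belief and each nonempty proper partial sum of the loop series is an algebraic number of degree $N$ with Galois group $S_N$ over $\mathbb Q$.*

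*Proof.* There are finitely many such quantities. Their minimal polynomials have coefficients in $\mathbb Q(\psi)$, and their Galois groups over this field contain those over $\mathbb K$. So these groups are $S_N$.

Cohen's form of Hilbert's irreducibility theorem [12] states that a polynomial with $n$ parameters keeps its Galois group at all but $O(B^{n-1/2}\log B)$ integer points with entries bounded by $B$. The nongeneric parameters account for only $O(B^{n-1})$ further points. ∎

### 6.3. Example

Take two triangles $134$ and $234$ with a common edge, which is the example of [5]. For binary states, in the variables of that paper,

$$Z=Z_B\bigl(1+\beta_{13}\beta_{14}\beta_{34}+\beta_{23}\beta_{24}\beta_{34}+\beta_{13}\beta_{14}\beta_{23}\beta_{24}+\beta_{13}\beta_{14}\beta_{23}\beta_{24}\beta_{34}\gamma_3\gamma_4\bigr).$$

Here $N=8$ [8]. By theorem 2, each of the $30$ nonempty proper partial sums of the five terms has degree $8$ and Galois group $S_8$. With the counts in [9], the same graph with three states has group $S_{87}$. The complete graph on four nodes has group $S_{48}$ for two states and $S_{6543}$ for three.

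## 7. Concluding remarks

For generic compatibility functions on a connected graph, the fixed point equation of LBP has the largest possible Galois group. When there are two or more independent cycles, truncating the loop series never lowers its algebraic degree. Up to a constant factor, the full sum is the only linear combination of its terms with constant coefficients that is rational in $\psi$.

The proof varies the entries of all the compatibility functions independently. It does not determine the group for families with tied parameters, such as the Potts model or the uniform Ising model on a regular graph. In those families the symmetries of the model act on the fixed points and commute with the Galois group. It would be interesting to know when these symmetries are the only restriction.
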